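\documentclass[a4paper,fleqn]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\A}{\mathfrak{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\req}{\mathit{req}}
\newcommand{\pred}{\mathit{pred}}
\newcommand{\live}{\mathit{live}}
\newcommand{\used}{\mathit{used}}
\newcommand{\inc}{\mathit{inc}}
\newcommand{\dec}{\mathit{dec}}
\newcommand{\zero}{\mathit{zero}}
\newcommand{\Ack}{\textsc{Ackermann}}

\title{VLDL Satisfiability and Model Checking Beyond Tree Automata:\\ Deterministic Trees and Backtracking Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of Visibly Linear Dynamic Logic (VLDL) in two settings where one call may be matched by many returns.
On trees with at most one child per direction, the logic is deterministic PDL with visibly pushdown programs.
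We show that its satisfiability problem is \Ack-complete over finite trees and $\Pi^0_1$-complete over arbitrary trees.
Both lower bounds need only the single non-regular guard $\{a^nb^n \mid n\ge0\}$, whereas without determinism the whole logic is known to be decidable.
Undecidability extends to every class of guards that contains a non-regular deterministic context-free language and is closed under quotients by words and under difference.

The second setting is that of pushdown systems of order two, which can save their stack and restore it later.
For a future-time extension of VLDL whose guards follow either the calls or the saves, satisfiability and model checking are \Ack-complete over finite traces, with no bound on how often a call returns.
Over infinite traces they are undecidable.
\end{abstract}

\section{Introduction}

Visibly Linear Dynamic Logic (VLDL)~\cite{WZ} specifies properties of recursive programs by attaching visibly pushdown automata~\cite{AM} as guards to temporal modalities.
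Its satisfiability and model checking problems are \textsc{ExpTime}-complete.
Weinert~\cite{W} derived the upper bounds from tree automata: a word is folded into a stack tree, in which every call sits next to its return, and a finite automaton checks the formula on that tree.
This folding relies on a call having at most one return.

In two basic situations a call has many returns.
In a computation tree, a procedure that branches may return on each branch.
In a program with backtracking, which can save its stack and restore it later, a procedure may return several times within one trace.
In both situations the graphs of calls and returns have unbounded tree-width, and monadic second-order logic (MSO) is undecidable on them~\cite{ACM,AGS}.
We ask what remains of VLDL there.

A positive answer is known for computation trees whose branching is unconstrained.
Propositional Dynamic Logic (PDL) stays decidable with the program $\{a^nb^n\mid n\ge 0\}$~\cite{KP}, and even with all visibly pushdown programs~\cite{LLS}.
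The automata-based proofs~\cite{HR,LLS} add successors to a model until every diamond has a path of its own.
This is impossible if the atomic programs are deterministic, if the tree is the strategy of a controller with a fixed set of inputs, or if the branches are the attempts of a given backtracking program.
For regular guards, determinism is harmless~\cite{BHP}.
For visibly pushdown guards, the deterministic case was open, to our knowledge.

We settle this case, for finite and for arbitrary trees.
When paths cannot be added, returns become a resource.
Many pending calls may each demand a return with some property, while each branch serves only one of them.
Hence a decision procedure has to count returns.
The counting is monotone, since surplus returns do no harm.
Monotonicity gives us a terminating proof search for finite trees, and the counting is strong enough to simulate counter machines with incrementing errors.

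The result for finite trees also yields a decision procedure for backtracking programs.
The stack tree of a trace, taken with respect to saves and restores, is a tree of bounded degree whose branches carry the calls and returns.
We thus obtain a decidable linear-time logic with context-free guards, on a class of behaviors of unbounded tree-width.
By our lower bound, it has no primitive recursive reduction to the emptiness of tree automata.

\paragraph{Related Work}
The search for decidable non-regular guards goes back to Harel, Pnueli, and Stavi~\cite{HPS}, who showed that validity for PDL with $\{a^nba^n\mid n\ge0\}$ is $\Pi^1_1$-complete.
After the positive results of Koren and Pnueli~\cite{KP} and of Harel and Raz~\cite{HR}, L\"oding, Lutz, and Serre~\cite{LLS} proved \textsc{2ExpTime}-completeness for visibly pushdown guards.
Bednarczyk~\cite{Bed} showed that adding nominals or self-loop tests to this logic makes it undecidable.
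Our lower bound adds nothing to the syntax and holds on trees.

Alur, Chaudhuri, and Madhusudan~\cite{ACM} introduced nested trees, on which emptiness is decidable for nondeterministic automata and undecidable for alternating ones.
Aiswarya, Gastin, and Saivasan~\cite{AGS} introduced nested words of order two.
They showed that MSO and PDL with converse and loop are undecidable on them, and recovered decidability by bounding how often a symbol is popped.
We impose no such bound and use a future-time logic instead.
Unlike them, we do not treat collapse operations.

The pattern of our results is familiar from metric temporal logic~\cite{OW} and from logics with one register~\cite{DL}.
We take our hard problems from that line of work, as well as the use of well-quasi-orders to bound a search over trees~\cite{JL}.
Our translation of formulas uses the jumps of Bozzelli~\cite{Boz}, the steps of L\"oding, Madhusudan, and Serre~\cite{LMS}, and the breakpoints of Miyano and Hayashi~\cite{MH}, combined as in~\cite{W}.

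\paragraph{Our Contributions}
In Section~\ref{sec:covering} we introduce covering systems.
These are indexed grammars~\cite{Aho} in which every pushed symbol makes demands that its copies have to meet together.
Theorem~\ref{thm:covering} bounds the complexity of their nonemptiness problem.

In Section~\ref{sec:upper} we reduce VLDL satisfiability over trees to that problem, which gives the upper bounds of Theorem~\ref{thm:upper}.

In Section~\ref{sec:lower} we prove matching lower bounds in Theorem~\ref{thm:lower}.
It follows that deterministic PDL with $\{a^nb^n\mid n\ge0\}$ is undecidable, and so is the synthesis of strategy trees for it.
We also show that, among the classes of deterministic context-free guards closed under quotients and difference, only the regular ones keep deterministic PDL decidable.

In Section~\ref{sec:backtracking} we turn to backtracking programs and determine the complexity of model checking their finite traces in Theorem~\ref{thm:backtracking}.

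\section{Preliminaries}

\subsection{Visibly Pushdown Automata}

A pushdown alphabet is a finite set $D$ partitioned into calls, returns, and local actions.
A visibly pushdown automaton pushes one symbol on a call, pops one on a return, and leaves its stack alone on a local action.
If the stack is empty at a return, the automaton reads $\bot$ and the stack stays empty.
Runs start with the empty stack and accept by final state.
A return \emph{matches} the call whose symbol it pops, and a call is \emph{pending} in a word if no return of the word matches it.
Matching and stack heights depend on the word only.

Given an infinite sequence of stack heights, an index is a \emph{step} if no later height is smaller than the height at that index~\cite{LMS}.

\subsection{VLDL on Trees}

Let $P$ be a finite set of propositions.
A \emph{tree} is a nonempty prefix-closed set $T\subseteq D^*$ whose nodes are labeled with subsets of $P$.
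We call the letters of $D$ directions.
Every node has at most one child per direction.
Formulas are given by
\[ \varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \dia{\A}\varphi , \]
where $p\in P$ and where the \emph{guard} $\A$ is a visibly pushdown automaton over $D$ in which each state $q$ carries a formula $\mathit{test}(q)$.
Tests count as proper subformulas.
We write $[\A]\varphi$ for $\neg\dia{\A}\neg\varphi$.

A node $u$ satisfies $\dia{\A}\varphi$ if there are a node $ud_1\cdots d_n$ satisfying $\varphi$ and an accepting run of $\A$ on $d_1\cdots d_n$, with states $q_0,\dots,q_n$, such that $ud_1\cdots d_i$ satisfies $\mathit{test}(q_i)$ for $0\le i\le n$.
A tree is a model of $\varphi$ if its root satisfies $\varphi$.
On trees with a single, infinite branch this is VLDL, with the letters written on the edges.
In general it is the logic of~\cite{LLS} with deterministic atomic programs, since every deterministic Kripke structure unravels into a tree satisfying the same formulas.

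We identify a guard without tests with its language.
For an arbitrary language $K\subseteq D^*$, we write DPDL${}+K$ for the logic over trees whose guards are the regular languages and $K$.

\subsection{Complexity Classes and Bad Sequences}

A function is \emph{Ackermannian} if it is bounded by the Ackermann function of a primitive recursive function of its arguments.
The class \Ack{} consists of the problems decidable in Ackermannian time, and hardness refers to primitive recursive reductions~\cite{Schmitz}.
The class $\Pi^0_1$ consists of the complements of the recursively enumerable sets.

A sequence in a partial order is \emph{bad} if no element is below or equal to a later one.
We use the following quantitative form of Dickson's lemma~\cite{FFSS}.
Consider the disjoint union of $e$ copies of $\mathbb N^d$, each ordered componentwise.
The length of the bad sequences whose $i$-th element has entries at most $n+ic$ is bounded by a computable Ackermannian function of $d$, $e$, $n$, and $c$.

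\section{Covering Systems}
\label{sec:covering}

A \emph{covering system} $\K$ has finite sets $Q$ of states, $\Gamma$ of stack symbols, and $C$ of colors.
It also has a map $\req\colon\Gamma\to2^C$, an initial state $q_I$, a set $F\subseteq Q$, and finitely many rules of three kinds:
\[
q\to q_1\cdots q_m \quad\text{(branch, $m\ge0$)},\qquad
q\to q'[\gamma] \quad\text{(push)},\qquad
q[\gamma]\xrightarrow{X}q' \quad\text{(pop, $X\subseteq C$)}.
\]
We say that the pop rule \emph{offers} the colors in $X$.

A \emph{derivation} from $q$ is a finite or infinite tree whose nodes carry a state and a stack.
The root carries $q$ and the empty stack.
Each node either applies a rule for its state or is an \emph{exit}, which is a leaf with empty stack that applies no rule.
A branch rule creates $m$ children with the same stack.
A push rule creates one child and pushes $\gamma$.
A pop rule creates one child and removes $\gamma$, which must be on top.
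A pop node \emph{matches} the push node that pushed the removed symbol, so a push node may be matched on many branches.

A derivation is \emph{accepting} if
\begin{enumerate}
\item for every node that pushes some $\gamma$, each color in $\req(\gamma)$ is offered by some matching pop node, and
\item on every infinite branch, infinitely many steps have a state in $F$.
\end{enumerate}
The system is \emph{nonempty} if it has an accepting derivation from $q_I$ without exits.
If $F=\emptyset$, then all accepting derivations are finite by K\"onig's lemma.

\begin{theorem}
\label{thm:covering}
Nonemptiness of covering systems is in $\Pi^0_1$.
For systems with $F=\emptyset$ it is in \Ack.
\end{theorem}

The proof uses an inference system in which the contents of the stack are replaced by a count of the exits that a derivation has to supply.
Lemma~\ref{lem:stage} shows that this system is complete and bounds the search, and Lemma~\ref{lem:sound} shows that it is sound.

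A \emph{judgement} is a triple $J=(q,E,t)$ with $q\in Q$, $E\subseteq Q$, and a finite multiset $t$ of \emph{tokens}.
Each token has a type in $Q$ and is either \emph{old} or \emph{new}.
A \emph{witness} for $J$ is an accepting derivation from $q$ whose exits all have states in $E$, together with an injective assignment of each token to an exit whose state is the type of the token.
We call $J$ \emph{valid} if it has a witness.
Thus $\K$ is nonempty if and only if $(q_I,\emptyset,\emptyset)$ is valid.
The age of the tokens does not affect validity. It serves to prevent a token from being postponed forever.

We write $J\preceq J'$ if $J$ arises from $J'$ by deleting tokens and making old tokens new.
Counting, for each type, the old tokens and all tokens embeds this order into the disjoint union of $|Q|2^{|Q|}$ copies of $\mathbb N^{2|Q|}$.
Validity is closed downwards.

There are three kinds of \emph{inferences} with conclusion $(q,E,t)$.
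\begin{description}
\item[Exit] There are no premises. We require that $q\in E$ and that $t$ is empty or consists of one token of type $q$.
\item[Branch] Choose a rule $q\to q_1\cdots q_m$ and a distribution $t=t_1+\dots+t_m$. The premises are the $(q_i,E,t_i)$.
\item[Push] Choose a rule $q\to q'[\gamma]$.
Choose $n\le|t|+|C|$ \emph{reserved} rules $p_i[\gamma]\xrightarrow{X_i}p_i'$ with $\req(\gamma)\subseteq X_1\cup\dots\cup X_n$, and a distribution $t=t_1+\dots+t_n$.
Choose a set $E'\subseteq Q$ and, for each $p\in E'$, a \emph{default} rule that pops $\gamma$ in state $p$ and leads to some state $\hat p$.
The premises are
\begin{itemize}
\item the \emph{inner} premise $(q',E',\{\tau_1,\dots,\tau_n\})$, where the token $\tau_i$ has type $p_i$ and is old if and only if $t_i$ contains an old token,
\item the \emph{reserved} premises $(p_i',E,t_i)$ for $1\le i\le n$, and
\item the \emph{default} premises $(\hat p,E,\emptyset)$ for $p\in E'$.
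\end{itemize}
\end{description}
Every judgement is the conclusion of only finitely many inferences, and a premise has at most $|C|$ more tokens than its conclusion.

\begin{lemma}
\label{lem:monotone}
Let $J\preceq J'$. For every inference with conclusion $J'$ there is one with conclusion $J$ such that each premise of the latter is $\preceq$ some premise of the former.
\end{lemma}

\begin{proof}
Delete the affected tokens, or make them new, in the premises to which they were distributed.
In a Push inference, then keep only the indices $i$ for which $t_i$ is still nonempty, and at most $|C|$ further indices whose rules offer all of $\req(\gamma)$.
This restores the bound on $n$.
The inner premise can only lose tokens or have old tokens become new. \qed
\end{proof}

A \emph{breakpoint} is a judgement with a state in $F$ and no old token.
A \emph{stage} for $J$ is a finite tree of at least one inference with root $J$ in which every \emph{open leaf}, that is, every premise to which no inference is applied, is a breakpoint.

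\begin{lemma}
\label{lem:stage}
Every valid judgement $J$ has a stage of height at most $h(J)$ whose open leaves are valid.
Here $h$ is computable, and Ackermannian in the size of $\K$ and the number of tokens of $J$.
\end{lemma}

\begin{proof}
We first decompose a witness $\D$ for $J=(q,E,t)$ into witnesses for the premises of an inference.
The root of $\D$ has an empty stack, so it does not pop.
If it is an exit, we use Exit.
If it branches, we use Branch, take the subtrees as witnesses, and send each token to the subtree containing its exit.

Suppose that the root pushes $\gamma$, and let $Y$ be the set of matching pop nodes.
Every exit of $\D$ lies below exactly one node of $Y$.
Let $y_1,\dots,y_n\in Y$ be the nodes that lie above an assigned exit, together with at most $|C|$ further nodes that offer all of $\req(\gamma)$.
Reserve their rules, and let $t_i$ consist of the tokens assigned to exits below $y_i$.
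Let $E'$ be the set of states in $Y$. For each $p\in E'$, take the default rule from some node of $Y$ with state $p$.
The subtrees rooted at the children of these nodes witness the reserved and default premises.
For the inner premise, take the subtree rooted at the child of the root, cut it at $Y$, and remove the bottom symbol $\gamma$ from all stacks.
Its exits are the nodes of $Y$, and we assign $\tau_i$ to $y_i$.
Each of these parts contains all pops matching its pushes, and its infinite branches have the same steps as in $\D$, up to finitely many.
So the parts are accepting.

Let $W_0$ be the set of valid breakpoints.
Let $W_{k+1}$ consist of $W_k$ and the conclusions of all inferences with premises in $W_k$, and let $W=\bigcup_kW_k$.
Each $W_k$ is closed downwards by Lemma~\ref{lem:monotone}.

We claim that every valid judgement is in $W$.
Assume that $J_0\notin W$ has a witness $\D$.
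Then some premise $J_1$ of the above decomposition is not in $W$.
Iterating, we obtain judgements $J_0,J_1,\dots\notin W$ whose witnesses are nested parts of $\D$.
Their roots $u_0,u_1,\dots$ descend along an infinite branch of $\D$.
The stack height within the $k$-th witness never drops below that of $u_k$, so $u_k$ is a step of this branch.
Any node strictly between $u_k$ and $u_{k+1}$ has a higher stack than $u_{k+1}$, so there are no other steps.
Hence infinitely many $J_k$ have a state in $F$.

Every old token of $J_{k+1}$ is assigned to a node on the path from the root of $\D$ to the node of some old token of $J_k$.
So the nodes assigned to old tokens have bounded depth in $\D$.
Those of $J_k$ lie in the subtree of $u_k$, and hence $J_k$ has no old tokens for large $k$.
Thus some $J_k$ is in $W_0$, which is a contradiction.

Let the rank of a judgement in $W$ be the least $k$ such that it lies in $W_k$.
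To build the stage, apply the decomposition once to $J$. Its premises are valid and hence in $W$.
From then on, apply to each judgement of positive rank an inference whose premises have smaller rank, and leave those of rank zero open.
Below the root, the ranks decrease strictly along every path.
Since $J'\preceq J''$ implies that the rank of $J'$ is at most that of $J''$, every such path is a bad sequence.
The number of tokens grows by at most $|C|$ per inference, so the bound on bad sequences yields $h$. \qed
\end{proof}

For a breakpoint $J$, let $J^\uparrow$ be the judgement obtained by making all tokens old.
A \emph{proof} of $J$ is built by taking a stage for $J$, attaching to each open leaf $J'$ a stage for $J'^\uparrow$, and repeating this for all new open leaves.
It is a finite or infinite tree with an inference at every node, and each of its infinite paths passes infinitely many breakpoints.

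\begin{lemma}
\label{lem:sound}
Every judgement that has a proof is valid.
\end{lemma}

\begin{proof}
Let $\Pi$ be a proof of $(q,E,t)$.
At a Branch or Push node, each token $\tau$ has a copy in exactly one premise, and we also call copies of copies copies of $\tau$.
We say that $\tau$ \emph{depends} on its copy in the premise. At a Push node with $\tau\in t_i$, it depends on $\tau_i$ as well.
There is no infinite chain of dependencies.
Indeed, such a chain would follow an infinite path of $\Pi$, and its token would be made old at the end of the first stage.
Old tokens depend only on old tokens, so the chain cannot reach an open leaf of the next stage.

The \emph{context} of a node $\nu$ of $\Pi$ is the list of the Push nodes at which the path from the root to $\nu$ enters an inner premise.
Their symbols form the stack of $\nu$.
We define a graph on the nodes of $\Pi$ and associate rules of $\K$ with them.
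\begin{itemize}
\item A Branch node applies its rule and leads to its premises.
\item A Push node applies its push rule and leads to its inner premise.
\item An Exit node with empty context is an exit. Its state is in $E$.
\item Let $\nu$ be an Exit node whose context ends with the Push node $\mu$.
The path from the inner premise of $\mu$ to $\nu$ enters no further inner premise.
Hence the state of $\nu$ lies in the set $E'$ of $\mu$, and a token of $\nu$ is a copy of one of the tokens $\tau_i$ of that premise.
If $\nu$ has such a token, it applies the $i$-th reserved rule of $\mu$ and leads to the $i$-th reserved premise.
Otherwise it applies the default rule for its state and leads to the corresponding default premise.
\end{itemize}
Along the edges of this graph, a push appends the current node to the context and a pop removes the last entry.
Unfolding the graph from the root therefore gives a derivation $\D$ from $q$ whose exits have states in $E$.

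We claim that for every token $\tau$ of a node $\nu$, the graph has a path from $\nu$ to an Exit node that carries a copy of $\tau$ and has the same context as $\nu$, and that no entry of that context is removed on the way.
We use induction along the dependency relation.
For an Exit node the empty path works, and from a Branch node we move to the premise holding the copy.
At a Push node with $\tau\in t_i$, the claim for $\tau_i$ gives a path from the inner premise to an Exit node that leads to the $i$-th reserved premise.
From there we continue with the claim for the copy of $\tau$.

Apply the claim to the tokens $\tau_i$ of an inner premise.
It shows that every occurrence of a Push node in $\D$ is matched by pops applying all of its reserved rules.
So the first acceptance condition holds.
Applied to the tokens of the root, the claim gives exits of the required types.
These are distinct, as an Exit node carries at most one token.

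Finally, consider an infinite branch of $\D$.
Its root is a step, and no step is an occurrence of an Exit node.
If a step is an occurrence of $\nu$, then the next step is an occurrence of a premise of $\nu$.
This is clear for Branch.
For Push, it is the inner premise if the symbol is never popped on this branch, and a reserved or default premise otherwise.
So the steps trace an infinite path of $\Pi$, and infinitely many of them have a state in $F$. \qed
\end{proof}

Theorem~\ref{thm:covering} follows from Lemmas~\ref{lem:stage} and~\ref{lem:sound}.
If $F=\emptyset$, there are no breakpoints and every stage is a proof.
Then $\K$ is nonempty if and only if $J=(q_I,\emptyset,\emptyset)$ has a stage of height at most $h(J)$.
An exhaustive search decides this in Ackermannian time.

In general, let $G_0$ contain all judgements.
Let $G_{k+1}$ contain those $J$ that have a stage of height at most $h(J)$ with $J'^\uparrow\in G_k$ for all open leaves $J'$.
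These sets decrease and are uniformly decidable.
By Lemma~\ref{lem:stage}, each of them contains all valid judgements.
Conversely, let $J\in\bigcap_kG_k$.
Since $J$ has only finitely many stages of height at most $h(J)$, one of them works for all $k$, and its open leaves satisfy $J'^\uparrow\in\bigcap_kG_k$.
Repeating this yields a proof, so $J$ is valid by Lemma~\ref{lem:sound}.
Hence validity is a $\Pi^0_1$ property.

\section{Reducing VLDL Satisfiability to Covering Systems}
\label{sec:upper}

We now consider the problem of deciding whether a given formula has a model, where the set of directions is part of the input.

\begin{theorem}
\label{thm:upper}
VLDL satisfiability is in \Ack{} over finite trees and in $\Pi^0_1$ over arbitrary trees.
\end{theorem}

We first describe the truth values of all subformulas by conditions on an annotated tree, and then check these conditions with a covering system.

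Fix a formula $\varphi$. We may assume that distinct modal subformulas have guards with disjoint sets of states.
For a state $q$ of the guard of $\dia{\A}\psi$, let $\psi_q=\psi$.
A \emph{goal} is a pair $(q,m)$ of a guard state and a mode $m\in\{0,1\}$.
An \emph{annotation} $H$ gives each node $u$ a set $H(u)$ of subformulas and goals.
It has to agree with the label of $u$ on propositions and to respect the Boolean connectives.
Moreover, $H(u)$ contains $\dia{\A}\psi$ if and only if it contains $(q,0)$ for the initial state $q$ of $\A$.

An \emph{$H$-run} is a run of a guard along a path of the tree, from any state and the empty stack, in which the test of each state belongs to $H$ at the corresponding node.
The goal $(q,0)$ is \emph{fulfilled} at $u$ if some $H$-run from $q$ at $u$ reaches a final state at a node $v$ with $\psi_q\in H(v)$.
The goal $(q,1)$ is fulfilled if some such run never reads $\bot$.
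We call $H$ \emph{exact} if, for all $u$, the goals in $H(u)$ are those fulfilled at $u$.
By induction on subformulas, an exact annotation contains precisely the subformulas that are true at each node.
Conversely, the true subformulas and the fulfilled goals form an exact annotation.

We split runs into moves between pairs of a node and a goal.
If $\mathit{test}(q)\in H(u)$, the pair $(u,(q,m))$ has the following options. Otherwise it has none.
\begin{description}
\item[Stop] It can stop if $q$ is final and $\psi_q\in H(u)$.
\item[Direct move] It can move to $(ud,(q',m'))$ if $ud$ is a node, the guard has a $d$-transition from $q$ to $q'$, and one of the following holds:
$d$ is local and $m'=m$; or $d$ is a call and $m'=1$; or $d$ is a return, the transition reads $\bot$, and $m=m'=0$.
\item[Jump] It can jump via the call $d$ to $(v,(q',m))$ if the path from $u$ to $v$ starts with $d$, ends with the matching return, and has an $H$-run from $q$ to $q'$.
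\end{description}
Every path factors into local actions, pending calls, unmatched returns, and infixes from a call to its return, and no unmatched return follows a pending call.
Hence $g$ is fulfilled at $u$ if and only if a finite sequence of moves leads from $(u,g)$ to a pair that can stop.

A \emph{selection} is a set of moves between pairs $(u,g)$ with $g\in H(u)$.
For a node $v\neq\varepsilon$, let $\pred(v)$ be the node from which the matching call leaves if $v$ ends with a matched return, and the parent of $v$ otherwise.
Given a selection, we define sets of goals $O(v)$, starting with $O(\varepsilon)=\emptyset$.
If $O(\pred(v))=\emptyset$, then $O(v)$ is the set of all goals in $H(v)$.
Otherwise $O(v)$ contains the goals $g'$ for which a selected move leads from some $(\pred(v),g)$ with $g\in O(\pred(v))$ to $(v,g')$.

\begin{lemma}
\label{lem:exact}
An annotation $H$ is exact if and only if there is a selection such that
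\begin{enumerate}
\item if $(u,g)$ can stop, or can move to some $(v,g')$ with $g'\in H(v)$, then $g\in H(u)$,
\item every $(u,g)$ with $g\in H(u)$ can stop or has a selected move, and
\item on every infinite branch, $O$ is empty at infinitely many steps.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that the third condition holds if and only if there is no infinite path of selected moves.
The lemma follows from this.
The first condition puts all fulfilled goals into $H$, and the other two then force all goals in $H$ to be fulfilled.
If $H$ is exact, we select for each pair that cannot stop the first move of a shortest sequence fulfilling it.

Consecutive steps $s,s'$ of a branch satisfy $\pred(s')=s$.
Suppose that $O$ is nonempty at all steps of a branch from some point on.
Then every goal in $O(s')$ has a selected predecessor in $O(s)$ from there on, and K\"onig's lemma gives an infinite path of selected moves.

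Conversely, an infinite path of selected moves follows an infinite branch.
No jump passes over a step of that branch, so the path visits all steps after its start.
We claim that it gets from a step $s$ to the next step $s'$ in a single move.
This is clear if $s'$ is a child of $s$.
Otherwise a call leaves $s$ and its return enters $s'$.
A direct move along this call would set the mode to $1$ forever.
The path could then enter $s'$ neither by a direct move, which needs mode $0$, nor by a jump, which has to start at $s$.
This proves the claim.
So if $O$ is empty at a step visited by the path, the goal of the path is in $O$ at all later steps.
Hence the third condition fails. \qed
\end{proof}

\begin{lemma}
\label{lem:translation}
From $\varphi$ one can construct in elementary time a covering system $\K$ that is nonempty if and only if $\varphi$ has a model.
Moreover, $\varphi$ has a finite model if and only if $\K$ is nonempty after replacing $F$ by $\emptyset$.
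\end{lemma}

\begin{proof}
The system guesses a tree, an annotation with $\varphi\in H(\varepsilon)$, and a selection, from the root downwards.
Its colors are the goals, and its stack holds one symbol for each pending call.

Its \emph{main state} at a node $u$ consists of $H(u)$, $O(u)$, a bit telling whether some call is pending, and a relation $S(u)$ on guard states.
If a call is pending, $S(u)$ contains the pairs of states connected by an $H$-run on the path from the node entered by the last pending call to $u$.
Otherwise it is empty.
The initial state chooses the main state of the root by a unary branch rule.

From a main state, a branch rule chooses the children of $u$, their sets $H$, and the selected direct moves leaving $u$.
For each child in a call direction $d$, it also chooses a set $N_d$ of goals in $H(u)$ that promise a selected jump via $d$.
The rule checks the first condition of Lemma~\ref{lem:exact} for stops and direct moves.
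It also checks that every goal in $H(u)$ can stop, has a selected direct move, or lies in some $N_d$.
It creates one auxiliary state for each child $v=ud$, which stores $d$, the main state at $u$, and these choices.
The auxiliary state leads to the main state at $v$ as follows.
\begin{itemize}
\item If $d$ is local or an unmatched return, it uses a unary branch rule.
\item If $d$ is a call, it pushes the symbol $\gamma$ consisting of the main state at $u$, of $d$, and of $N_d$. We set $\req(\gamma)=N_d$.
\item If $d$ is a matched return, it pops the symbol pushed at $u'=\pred(v)$.
This symbol, together with $S(u)$, $d$, and $H(v)$, determines all jumps from $u'$ to $v$.
The rule checks the first condition of Lemma~\ref{lem:exact} for these jumps and selects some of those that connect a goal in $H(u')$ to a goal in $H(v)$.
It offers the goals at $u'$ for which it has selected a jump.
\end{itemize}
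In each case the available data determine $O(v)$, the bit, and $S(v)$.
In particular, after a call $S(v)$ is the identity on the states whose tests are in $H(v)$.
After a matched return it is $S(u')$ composed with the relation given by the $H$-runs from $u'$ to $v$.
Finally, $F$ consists of the main states with $O=\emptyset$.

The first acceptance condition of $\K$ says that every promised jump is selected at some matching return.
This gives the second condition of Lemma~\ref{lem:exact}.
The main states at the steps of a derivation branch are those at the steps of the corresponding branch of the tree.
So the second acceptance condition is the third condition of the lemma.
Conversely, an annotation and a selection as in the lemma give an accepting derivation, by promising exactly the selected jumps.
The derivation is finite if and only if the tree is. \qed
\end{proof}

Theorem~\ref{thm:upper} follows by applying Theorem~\ref{thm:covering} to the system of Lemma~\ref{lem:translation}.
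In particular, the valid formulas are recursively enumerable, unlike those of the logic in~\cite{HPS}.

\section{Reducing Counter Machines to Deterministic PDL}
\label{sec:lower}

In this section we show that Theorem~\ref{thm:upper} is optimal, and that the reason is present in a wide range of guards.

\begin{theorem}
\label{thm:lower}
Let $K\subseteq D^*$ and $x,w,y\in D^*$ be such that, for all $m,n\ge0$, we have $x^mwy^n\in K$ if and only if $m=n$.
Then satisfiability for DPDL${}+K$ is \Ack-hard over finite trees.
It is $\Pi^0_1$-hard over arbitrary trees, and also over the labelings of the full tree $D^*$.
\end{theorem}

An \emph{incrementing machine} is a finite automaton with counters over $\mathbb N$ whose transitions carry instructions $\inc_c$, $\dec_c$, or $\zero_c$, the last being a test that counter $c$ is zero.
The counters start at zero and may increase spontaneously at any time.
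A path from the initial state is \emph{executable} if its instructions can be performed under this semantics.
We use two known results.
The existence of an executable finite path to an accepting state is \Ack-hard; this is the result of Schnoebelen~\cite{Schnoebelen} on lossy counter machines, with time reversed.
The existence of an executable infinite path that visits accepting states infinitely often is $\Pi^0_1$-hard~\cite{DL,OW}.

Call an increment of $c$ on a path \emph{critical} if a zero test of $c$ occurs later.

\begin{lemma}
\label{lem:executable}
A path is executable if and only if, for each counter $c$, there is an injective map $f_c$ from the indices of the critical increments of $c$ to the indices of the decrements of $c$ such that $i<f_c(i)$ and no zero test of $c$ lies between $i$ and $f_c(i)$.
\end{lemma}

\begin{proof}
View a counter as a set of units.
In an execution, the unit added by a critical increment is removed before the next zero test, and we let $f_c$ give the decrement that removes it.
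Conversely, given $f_c$, remove the unit added at $i$ at index $f_c(i)$, and precede every other decrement by a spontaneous increase.
Then every zero test succeeds. \qed
\end{proof}

The proof of Theorem~\ref{thm:lower} writes a path of the machine along the nodes $x^j$.
The side branch $wy^*$ at $x^j$ walks back through the earlier indices, so that a decrement at $j$ can pick one increment.

\begin{proof}[of Theorem~\ref{thm:lower}]
The hypothesis forces $x$ and $y$ to be nonempty.
It also forces $wy^\omega\ne x^\omega$.
Otherwise $x^{|y|}w$ and $wy^{|x|}$ would be prefixes of $x^\omega$ of equal length, so $x^{|y|}wy^{|y|}=wy^{|x|+|y|}$ would be both in $K$ and not in $K$.
Replacing $x$ and $y$ by $x^r$ and $y^r$ for a large $r$, we may thus assume that $x$ is not a prefix of $wy^\omega$.
Then $x^i$ is a prefix of $x^jwy^d$ only if $i\le j$.
So the word $x^jwy^d$ determines $j$ and $d$, and
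\begin{equation}
\label{eq:column}
x^jwy^d\in x^iK \quad\text{if and only if}\quad d=j-i .
\end{equation}

Given a machine, we use one proposition for each transition, and propositions $\live_c$ and $\used_c$ for each counter.
We write $\inc_c$, $\dec_c$, and $\zero_c$ for the disjunctions of the transitions with these instructions.
A formula with regular guards states that the nodes $\varepsilon,x,x^2,\dots$ carry, one each, the transitions of a path from the initial state.
For finite trees, it requires this path to end in an accepting state, and the last node of the form $x^j$ carries no transition.
For arbitrary trees, it requires the path to be infinite, and $[x^*]\dia{x^*}$ is used to require infinitely many accepting states.
For every counter $c$ we add the conjuncts
\begin{align}
&[D^*\setminus x^*wy^*]\,\neg\live_c \;\wedge\; [x^*](\dia{w}\live_c\to\dec_c), \label{eq:start}\\
&[x^*wy^*](\dia{y}\live_c\to\live_c\wedge\neg\used_c), \label{eq:walk}\\
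&[x^*](\zero_c\to[K]\neg\live_c), \label{eq:zero}\\
&[x^*]\bigl((\inc_c\wedge\dia{x^*}\zero_c)\to\dia{K}(\live_c\wedge\used_c)\bigr). \label{eq:inc}
\end{align}

Consider a model, and let $i$ be a critical increment of $c$ on its path.
By \eqref{eq:inc}, \eqref{eq:start}, and \eqref{eq:column}, some node $x^jwy^{j-i}$ satisfies $\live_c$ and $\used_c$.
Put $f_c(i)=j$.
By \eqref{eq:walk}, every node $x^jwy^d$ with $d<j-i$ satisfies $\live_c$ and not $\used_c$.
Hence $j$ determines $i$, and $f_c$ is injective.
By \eqref{eq:start}, index $j$ is a decrement of $c$, and in particular $j>i$.
For $i<k<j$, the node $x^jwy^{j-k}$ satisfies $\live_c$ and lies in $x^kK$.
So index $k$ is not a zero test of $c$, by \eqref{eq:zero}.
The path is executable by Lemma~\ref{lem:executable}.

Conversely, take an executable accepting path, with maps $f_c$ as in Lemma~\ref{lem:executable}.
Let $T$ consist of the prefixes of the words $x^jwy^j$ and $x^{j+1}$, where $j\ge0$ ranges over the indices of the path.
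Label $x^j$ with the $j$-th transition.
Whenever $f_c(i)=j$, put $\live_c$ at the nodes $x^jwy^d$ with $d\le j-i$, and put $\used_c$ at $x^jwy^{j-i}$.
Then \eqref{eq:start}, \eqref{eq:walk}, and \eqref{eq:inc} hold.
If a node in $x^kK$ satisfies $\live_c$, then $i\le k\le f_c(i)$ for some $i$, by \eqref{eq:column}.
So \eqref{eq:zero} holds as well.
The tree is finite if the path is.
If the path is infinite, the tree remains a model when all other words of $D^*$ are added as unlabeled nodes. \qed
\end{proof}

Take $x=a$, $w=\varepsilon$, and $y=b$, where $a$ is a call and $b$ is a return.
Together with Theorem~\ref{thm:upper} we obtain the exact complexities.

\begin{corollary}
VLDL satisfiability is \Ack-complete over finite trees.
It is $\Pi^0_1$-complete over arbitrary trees and over the labelings of the full tree.
All three statements already hold for DPDL${}+\{a^nb^n\mid n\ge0\}$ with $D=\{a,b\}$.
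\end{corollary}

The upper bound for the full tree follows by adding the conjunct $[D^*]\bigwedge_{d\in D}\dia{d}\mathit{true}$.
A labeling of the full tree is a strategy that reads inputs from $D$ and outputs sets of propositions.
So synthesis from branching-time VLDL specifications is undecidable, whereas games with linear-time VLDL winning conditions are \textsc{3ExpTime}-complete~\cite{WZ}.

The hypothesis of Theorem~\ref{thm:lower} can be met starting from any non-regular deterministic context-free language.
A \emph{quotient} of $L$ is a language $\{u\mid vuz\in L\}$ for words $v$ and $z$.

\begin{corollary}
Let $\mathcal L$ be a class of languages over $D$ that is closed under quotients and under difference, and that contains a non-regular deterministic context-free language.
Then satisfiability for DPDL${}+K$ is undecidable for some $K\in\mathcal L$.
\end{corollary}

\begin{proof}
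Let $L\in\mathcal L$ be non-regular and deterministic context-free.
Jan\v{c}ar and \v{S}\'ima~\cite{JS} showed that there are words $v,x,w,y,z$ and a language $L'\in\{L,D^*\setminus L\}$ such that, for all $m\ge0$ and $n>0$,
\[ \bigl(vx^mwy^{n-1}z\notin L' \text{ and } vx^mwy^nz\in L'\bigr) \quad\text{if and only if}\quad m=n . \]
Let $K=\{u\mid vuz\notin L'\text{ and }vuyz\in L'\}$.
For either choice of $L'$, this is the difference of two quotients of $L$.
We have $x^m(xw)y^n\in K$ if and only if $m=n$, so Theorem~\ref{thm:lower} applies. \qed
\end{proof}

Deterministic PDL with regular guards is decidable~\cite{BHP}.
Hence, among the classes of deterministic context-free languages with these closure properties, exactly those consisting of regular languages keep the logic decidable for every finite choice of guards.

\section{Model Checking Backtracking Programs}
\label{sec:backtracking}

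We return to linear time.
Let $\Sigma$ be partitioned into calls, returns, local actions, \emph{saves}, and \emph{restores}.
Saves and restores are matched like brackets.
A finite \emph{trace} is a word $\alpha_0\cdots\alpha_{n-1}$ in which all saves and restores are matched, together with a labeling of the positions $0,\dots,n$ by subsets of $P$.
Infinite traces are defined in the same way, except that saves may stay unmatched.

A \emph{backtracking system} is a visibly pushdown automaton with labeled states, a set of initial states, and a second stack.
On a save, it pushes a symbol and a copy of its current stack onto the second stack.
On a restore, it pops such a pair, reads the symbol, and replaces its current stack by the saved one.
This is a pushdown system of order two with visible operations.
Its traces are those spelled by its runs, where finite runs have to end in a final state.

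The \emph{tree of a trace} has the positions as nodes.
If $\alpha_i$ is not a restore, there is an edge from $i$ to $i+1$ in direction $\alpha_i$.
If $\alpha_i$ is a save with matching restore $\alpha_j$, there is a second edge from $i$ to $j+1$ in direction $\alpha_j$.
Saves and restores count as local directions.
This is a variant of the stack tree of~\cite{W}, taken with respect to saves and restores.
The path to position $i$ spells $\alpha_0\cdots\alpha_{i-1}$ with every completed block from a save to its restore replaced by that restore.
The current stack of a system at position $i$ is therefore the stack built along this path.

The logic VLDL$_2$ has the Boolean connectives and two kinds of modalities, which may be nested freely, also within tests.
\begin{itemize}
\item An \emph{inner} modality is evaluated on the tree of the trace. Its guard follows the calls and returns and skips completed blocks.
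\item An \emph{outer} modality is evaluated on the word. Its guard reads every letter, pushes on saves, pops on restores, and treats all other letters as local.
\end{itemize}
On traces without saves, the inner modalities are those of VLDL.
In general they can state that some return, or every return, of a given call has a property.
The outer modalities include those of LTL.
Model checking asks whether all traces of a given system satisfy a given formula.

\begin{theorem}
\label{thm:backtracking}
Satisfiability of VLDL$_2$ and model checking of backtracking systems against VLDL$_2$ are \Ack-complete over finite traces and undecidable over infinite traces.
\end{theorem}

\begin{proof}
Satisfiability reduces to the complement of model checking, using a system that generates all traces.
For the upper bounds it thus suffices to decide whether some finite trace of a system satisfies a formula $\varphi$.
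We construct a formula over trees that has a finite model if and only if this is the case.
It uses fresh propositions $p_\psi$ for the subformulas $\psi$ of $\varphi$, and further propositions that give the transition taken at each position.
There are three groups of requirements.

First, for every inner modal subformula $\psi$ we require $[\Sigma^*](p_\psi\leftrightarrow\psi')$, where $\psi'$ arises from $\psi$ by replacing its tests and its operand by their propositions.

Second, every return transition has to read the symbol pushed by the matching call on its tree path, or $\bot$ if there is no such call.
This is expressed by $[\mathfrak B]\mathit{false}$, where the guard $\mathfrak B$ identifies the transitions by tests, pushes their symbols, and accepts at a mismatch.

Third, we require the following.
The tree is the tree of a trace.
The transitions agree with the letters and labels, fit together from an initial to a final state, and use the same symbol at matching saves and restores.
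The $p_\psi$ are correct for propositions, Boolean connectives, and outer modalities, relative to the propositions of their immediate subformulas.
Finally, $p_\varphi$ holds at the root.

The third group is definable in MSO over the tree.
Indeed, a finite tree is the tree of a trace if and only if each node is a leaf, has a single child in a call, return, or local direction of $\Sigma$ other than a save or restore, or has exactly one save child and one restore child.
The order of positions is then the preorder that visits save children first.
The letter $\alpha_i$ is the direction entering position $i+1$, and the restore edges give the matching of saves and restores.
Runs of outer guards are MSO-definable from these relations~\cite{AM}.
So the third group is recognized by a finite tree automaton, which is computable in primitive recursive time~\cite{TW}.
We guess its run with further propositions and check it by a formula $[\Sigma^*]\chi$, where $\chi$ refers only to a node and its children.

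By induction on subformulas, the finite models of the conjunction are the annotated trees of those traces of the system that satisfy $\varphi$.
The upper bounds now follow from Theorem~\ref{thm:upper}.

For the lower bounds, let $a$ be a call, $b$ a return, $s$ a save, and $r$ a restore.
Apply the proof of Theorem~\ref{thm:lower} with $x=ra$, $w=s$, $y=b$, and the visibly pushdown language $K=\{x^nwy^n\mid n\ge0\}$, and read all modalities as inner ones.
Every model yields an executable accepting path of the machine.
Conversely, the model $T$ constructed from such a path is the tree of the trace $(s\,r\,a)(s\,b\,r\,a)(s\,b^2r\,a)\cdots$, which has one factor for each transition.
So satisfiability, and with it model checking, is \Ack-hard over finite traces and undecidable over infinite ones. \qed
\end{proof}

\section{Conclusion}

We have determined the complexity of visibly pushdown guards when a call can return many times and the branching cannot be enlarged.
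Over finite trees and finite backtracking traces, the logic is decidable and \Ack-complete.
Over infinite ones it is undecidable, and on trees it is exactly $\Pi^0_1$-complete.
In particular, the decidability of non-regular PDL depends on nondeterministic atomic programs already for $\{a^nb^n\mid n\ge0\}$.

Two questions remain open.
Our classification of guards concerns classes closed under quotients and difference, and we do not know which individual context-free languages keep deterministic PDL decidable.
We also do not know whether Theorem~\ref{thm:backtracking} extends to finite traces of pushdown systems of order three.
There the saved stacks are themselves copied, and a single multiset of tokens no longer seems to summarize what a derivation has to supply.

\end{document}
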